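\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\acts}{\mathcal{A}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\hypo}{\mathcal{H}}
\newcommand{\hall}{\mathcal{H}_{\mathrm{all}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\REG}{\mathbf{REG}}
\newcommand{\st}{\mathrm{star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.} }
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{exam}{Example}

\title{Regret Bounds for Compositional Robust Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

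\begin{document}
\maketitle

\begin{abstract}
A robust model assigns a convex set of outcome distributions to each input, and an adaptive adversary picks from that set. Appel and Kosoy showed that tabular robust MDPs can be learned with $\sqrt T$ regret, whatever the shape of the sets. We study what happens when the unknown sets are \emph{reused}: by the many states of a factored MDP, by changing reward functions, or by any other known system that calls them as components. For $N$ arbitrary sets over $d$ outcomes, with $d$ and the number of calls per round fixed, the minimax regret is
\[T\cdot\min\left\{1,\ (N^2/T)^{1/d},\ (N/T)^{2/(d+4)}\right\}\]
up to a factor $T^{o(1)}$. For fixed $N$, the exponent of $T$ is thus $\frac12,\frac23,\frac34,\frac79,\frac45,\dots$ for $d=2,3,4,5,6,\dots$, with a change of regime at four outcomes. For a general class of models, we show that a single parameter, a star number, characterizes polynomial learnability under composition, with no assumption on estimation or covering numbers. As an application, we bound the regret for factored robust MDPs by a polynomial in the number of state variables.
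\end{abstract}

\section{Introduction}

Robust online decision making, introduced by Appel and Kosoy \cite{AK}, replaces realizability with a weaker assumption. A hypothesis specifies only a convex set of outcome distributions, and the environment may choose from it adaptively. The learner competes with the maximin value of the true hypothesis. The aim is to learn in environments which are too large to describe exactly.

Large environments are usually described by assembling small components, each of which is used in many situations.

\begin{exam}
A network has $n$ machines. The next status of each depends on a few neighbors, in a way that can only be predicted imprecisely. The same unknown set of distributions governs a machine in exponentially many states of the network.
\end{exam}

\begin{exam}
A robot works alongside a person whose reactions are constrained by a fixed unknown set. The robot gets a new job every day, and a reaction that helps with one job can ruin another.
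\end{exam}

We ask whether robust learning survives such reuse, and at what cost. Three lines of work come close to this question.

The first treats robust MDPs (RMDPs) and games with a hidden opponent in the tabular setting. Following the $T^{2/3}$ bound of \cite{Tian}, regret of order $\sqrt T$ was obtained for RMDPs in \cite{AK} and for Markov games in \cite{LLRZ}. These bounds are polynomial in the number of states. The proof in \cite{AK} handles sets of any shape by replacing each set with one halfspace, whose normal is given by the optimal value function. This works because each set is tested in only one direction. A reused set is tested in many.

The second treats factored MDPs. With precise transitions they are learnable with polynomial sample complexity and $\sqrt T$ regret \cite{KK,OVR}. Planning in robust factored MDPs is studied in \cite{DSB,SAP}. The learning results of \cite{SAP} use data from one fixed MDP, and the sets express statistical uncertainty about it.

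The third is the theory of the decision-estimation coefficient (DEC) \cite{FKQR} and its extensions to constrained adversaries \cite{AK,CR,LWZ}. It is general, but its upper bounds contain an estimation term which its lower bounds lack. In particular, the characterization of learnability in \cite{AK} assumes that a good estimator exists.

Our main result is the minimax regret for arbitrary convex sets (Theorems \ref{upper} and \ref{lower}). A rate of $\sqrt T$ is possible with two outcomes and impossible with three. For a fixed number of sets, the product of a decision term and an estimation term gives the right rate up to four outcomes. Beyond four, that product is no longer optimal, and a deterministic algorithm built from moving averages is. The lower bound comes from a multi-scale construction, which forces the learner to search the boundary of the same convex bodies many times over.\footnote{An adversary confined to an unknown convex set also appears in opportunistic approachability (see \cite{MMOSZ}). That problem has full information and a single step per round, and its objective is different.}

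Our second result holds for every hypothesis class with finitely many inputs and outcomes (Corollary \ref{equiv}). A class is polynomially learnable in all composite systems exactly when its star number is polynomial. This in turn holds exactly when it is polynomially learnable in every fixed one-step problem against stationary environments. No estimator has to be assumed. By this criterion, interval constraints are easy to learn under composition, while total variation balls are exponentially hard.

We do not optimize the dependence on the number of calls per round. Our matching lower bound lets the environment choose the initial state of each episode, as in \cite{Tian,LLRZ}. With a fixed initial state we still rule out $\sqrt T$ regret for $d\geq3$ (Proposition \ref{fixed}), but we do not determine the exact exponent.

\subsection{Notation and Compositional Framework}

Let $\acts$ be a set of $N$ inputs and $\obs$ a set of $d\geq2$ outcomes. As in \cite{AK}, $\Delta\obs$ denotes the distributions on $\obs$, and $\Box\obs$ the nonempty closed convex subsets of $\Delta\obs$. A \emph{model} is a map $M:\acts\to\Box\obs$, and a hypothesis class $\hypo$ is a nonempty set of models. The class of all models is $\hall$.

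We write $\one_o$ for the point mass at $o$, $|\cdot|$ for the Euclidean norm, and $D$ for total variation distance. For $\Psi\in\Box\obs$, let $D(y\to\Psi):=\min_{q\in\Psi}D(y,q)$. The fattened model $M^\delta$ is given by $M^\delta(a):=\{y\in\Delta\obs: D(y\to M(a))\leq\delta\}$.

\begin{defi}[Plans and Tasks]
A plan $\pi$ is a finite rooted tree whose leaves carry rewards $r\in[0,1]$. Every internal node $u$ is of one of two kinds.
\begin{itemize}
\item A call has an input $a_u\in\acts$ and one child $uo$ for each $o\in\obs$.
\item A known node has a nonempty closed convex set $K_u$ of distributions on its children.
\end{itemize}
Each path contains at most $L\geq1$ calls. A task $\Pi$ is a finite nonempty set of plans.
\end{defi}

Choosing a distribution from $M(a_u)$ at each call, and from $K_u$ at each known node, gives a distribution on leaves. Let $M(\pi)$ be the set of all such distributions. It is compact and convex, since membership means that at each node the probabilities of reaching the children lie in the cone over the set at that node. Define
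\[f^M(\pi):=\min_{P\in M(\pi)}\E_P[r],\qquad f^M(\Pi):=\max_{\pi\in\Pi}f^M(\pi).\]

In round $t$ the environment $\theta$ presents a task $\Pi_t$, which may depend on the history. The algorithm picks $\pi_t\in\Pi_t$, possibly at random. The environment then picks a distribution on the leaves of $\pi_t$. The algorithm observes a leaf sampled from it and receives its reward $r_t$. We write $\theta\models M$ if this distribution always lies in $M(\pi_t)$. The minimax regret is
\[\REG_L(\hypo,T):=\inf_{\text{algorithms}}\ \sup_{M\in\hypo}\ \sup_{\theta\models M}\ \E\left[\sum_{t=1}^T\left(f^M(\Pi_t)-r_t\right)\right].\]

For finite $\acts$ and $\obs$, the protocol of \cite{AK} is the case of a fixed task with one single-call plan per input. In episodic reinforcement learning, a plan is an unrolled policy, and a task is determined by the initial state and reward function. None of our regret bounds depend on the size or number of the plans.

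\section{Decision-Making with Composite Plans}

We first reduce regret to a property of the class which does not mention plans. The property says that a distribution which contradicts a random model has a fair chance of contradicting an independent copy of it. Add a blank input $\bot$, with $M(\bot):=\Delta\obs$ for every $M$.

\begin{defi}[Decoupling]
A class $\G$ is $(s,\eta)$-decoupled if the following holds for every finitely supported random triple $(a,y,M)\in(\acts\cup\{\bot\})\times\Delta\obs\times\G$. If $M'$ has the law of $M$ and is independent of the triple, then
\[\E\left[D(y\to M(a))\right]\leq\eta+\sqrt{s\,\E\left[D^2(y\to M'(a))\right]}.\]
\end{defi}

Call $M'$ a \emph{$\delta$-surrogate} of $M$ if $M(a)\subseteq M'(a)\subseteq M^\delta(a)$ for all $a$.

\begin{theo}\label{market}
If $\G$ is finite, is $(s,\eta)$-decoupled, and contains a $\delta$-surrogate of every $M\in\hypo$, then
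\[\REG_L(\hypo,T)\leq LT(\eta+\delta)+2L\sqrt{sT\ln(|\G|+1)}.\]
\end{theo}

The bound is attained by Algorithm \ref{alg1}, a variant of the prediction market of \cite{AK}. The uniform bettor and the use of fattened covers come from there. Its analysis combines posterior sampling and decoupling \cite{RVR,FKQR} with a saddle-point argument in the style of \cite{LG,XZ,LWZ}.

\begin{algorithm}[ht]
\caption{Market for Composite Plans}\label{alg1}
\textbf{Parameters:} finite class $\G$, scale $\gamma>0$\;
$\zeta_1\gets$ the uniform distribution on the bettors $\G\cup\{\circ\}$\;
\For{$1\leq t\leq T$}{
Receive $\Pi_t$, and discard any bettor of weight zero\;
\For{$\pi\in\Pi_t$}{
Let $P^\pi_\circ$ be uniform on the leaves of $\pi$\;
Choose $P^\pi_M\in M(\pi)$ for all models $M$ jointly to minimize $\E_{B\sim\zeta_t}[U_B(\pi)]$, where $\bar P^\pi:=\E_{B\sim\zeta_t}[P^\pi_B]$ and $U_B(\pi):=\E_{P^\pi_B}[r]+\gamma\KL(P^\pi_B\|\bar P^\pi)$\;
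}
Choose $p_t\in\Delta\Pi_t$ to minimize $\max_M\left(f^M(\Pi_t)-\E_{\pi\sim p_t}[U_M(\pi)]\right)$\;
Play $\pi_t\sim p_t$ and observe the leaf $\omega_t$\;
$\zeta_{t+1}(B)\gets\zeta_t(B)P^{\pi_t}_B(\omega_t)/\bar P^{\pi_t}(\omega_t)$ for each bettor $B$\;
}
\end{algorithm}

\section{Characterizing Polynomial Learnability}

\subsection{The Star Number}

The following definition adapts the star number of \cite{HY,FRSX} to robust models. For precise bandit models, a star number was used to bound the DEC in \cite{FKQR}.

\begin{defi}[Star Number]
For $\eps\in(0,1]$, an $\eps$-star of size $n$ is a list of $n$ triples $(a_i,y_i,M_i)\in\acts\times\Delta\obs\times\hypo$ such that
\[D(y_i\to M_i(a_i))\geq\eps\quad\text{for all }i,\qquad D(y_j\to M_i(a_j))\leq 1/n\quad\text{for all }j\neq i.\]
The largest size of an $\eps$-star is $\st(\hypo,\eps)$.
\end{defi}

This number is finite, because in a star of size at least $2/\eps$, points with the same input are $\eps/2$ apart. Put $n(\eps):=1+\max(\st(\hypo,\eps),\lceil2/\eps\rceil)$.

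\begin{theo}\label{starup}
Let $\eps\in(0,1]$, $n_1:=n(\eps/(3L))$ and $n_2:=n(1/(4n_1))$. For an absolute constant $C$, we have $\REG_L(\hypo,T)\leq\eps T$ whenever
\[T\geq CL^2\eps^{-2}n_1^4n_2\left(\ln N+d\ln(dn_2)\right)^2.\]
\end{theo}

The star number is used twice in the proof. It gives decoupling, and it gives a small cover through the disambiguation argument for partial concept classes of \cite{AHHM}. For the converse, call an environment \emph{stationary} if it always presents the same task and its distribution depends only on the chosen plan.

\begin{prop}\label{starlow}
If $\st(\hypo,\eps)\geq2/\eps$, there is a task of single-call plans with the following property. For every $T\leq\st(\hypo,\eps)/4$, every algorithm has regret at least $\eps T/8$ on it, for some $M\in\hypo$ and stationary $\theta\models M$.
\end{prop}

\begin{coro}\label{equiv}
Let $(\hypo_k)$ be a sequence of classes for which $d+\ln N$ is polynomial in $k$. The following are equivalent.
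\begin{enumerate}
\item $\st(\hypo_k,\eps)\leq\mathrm{poly}(k,1/\eps)$.
\item $\REG_L(\hypo_k,T)\leq\eps T$ for all $T\geq\mathrm{poly}(k,L,1/\eps)$.
\item On every task of single-call plans, regret $\eps T$ is attainable against stationary environments for all $T\geq\mathrm{poly}(k,1/\eps)$, where the polynomial does not depend on the task.
\end{enumerate}
\end{coro}

\subsection{Hard Classes}

\begin{prop}\label{hard}
For even $k\to\infty$, the following classes have $\frac1{16}$-stars of size $e^{\Omega(k)}$.
\begin{enumerate}
\item Balls. There is one input, $|\obs|=k$, and a model is a total variation ball of radius $2/3$ with unknown center.
\item Hidden calls. The inputs are the nonempty sets $U\subseteq\{1,\dots,k\}$, and $\obs=\{0,1\}$. The model with parameter $c\in[0,1]^k$ says that $y(1)\geq\frac1{|U|}\sum_{l\in U}c_l$.
\item Simultaneous calls. There is one input, and $\obs=\{-1,1\}^k$. The model with parameter $c\in[0,1]^k$ is the convex hull of the product distributions with $|\E[o_l]|\leq c_l$ for all $l$.
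\end{enumerate}
\end{prop}

The second class describes a call to a random binary component whose identity is not revealed. It shows why our learner is allowed to see the whole path. We return to the third class in Section \ref{secfac}.

For unrestricted sets, exponential dependence on $d$ arises even when each task has only two plans. So the tabular theorem of \cite{AK} has no analogue, polynomial in the number of states, in which a new reward function is announced before each episode.

\begin{prop}\label{changing}
For large even $d$ and all $T\leq e^{\Omega(d)}$, we have $\REG_1(\hall,T)\geq T/12$, even with one input and two plans per task.
\end{prop}

\section{Minimax Regret Bounds}

\subsection{Unrestricted Robust Models}

Let $C_d$ denote constants which depend only on $d$, and define
\[\psi_d(N,T):=\min\left\{1,\ \left(\frac{N^2}{T}\right)^{1/d},\ \left(\frac NT\right)^{2/(d+4)}\right\}.\]

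\begin{theo}\label{upper}
For all $N,L\geq1$ and $T\geq2$,
\[\REG_L(\hall,T)\leq C_dL\sqrt{\ln(LT)}\cdot T\psi_d(N,T).\]
\end{theo}

\begin{theo}\label{lower}
For all $N\geq2$, $L\geq1$ and $T\geq C_d$,
\[\REG_L(\hall,T)\geq e^{-C_d\sqrt{\ln T}}\cdot T\psi_d(N,T).\]
For $d=2$, the exponential factor can be replaced by a positive constant.
\end{theo}

\begin{coro}\label{exponent}
For fixed $N\geq2$, $L$ and $d$, we have $\REG_L(\hall,T)=T^{\rho_d+o(1)}$, where $\rho_d=1-\frac1d$ for $d\leq4$ and $\rho_d=1-\frac2{d+4}$ for $d\geq4$.
\end{coro}

The two regimes arise as follows. Up to error $\eta$, a convex set is determined by the minima over it of a fixed family $\Phi_\eta$ of about $\eta^{-(d-2)/2}$ convex quadratic functions (Lemma \ref{tests}). This is a form of the classical approximation results for convex bodies \cite{Dudley,Bronshtein}. A model is therefore described by $s=N|\Phi_\eta|$ thresholds. Algorithm \ref{alg1} pays one factor of $s$ for decoupling and another for estimation, and reaches average regret $\eta$ after about $s^2/\eta^2$ rounds. Algorithm \ref{alg2} tracks each threshold with a moving average, and needs about $s/\eta^3$ rounds.

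\begin{algorithm}[ht]
\caption{Optimism with Moving Averages}\label{alg2}
\textbf{Parameters:} family $\Phi=\Phi_\eta$, step size $\alpha\in(0,1]$\;
For all $(a,\phi)\in\acts\times\Phi$, set $\hat y_{a,\phi}$ to the uniform distribution and $w_{a,\phi}\gets1$\;
\For{$1\leq t\leq T$}{
Receive $\Pi_t$, and put $g_{a,\phi}(y):=\ip{\nabla\phi(\hat y_{a,\phi})}{\hat y_{a,\phi}-y}+3w_{a,\phi}$\;
At leaves, set $V:=r$. At known nodes, set $V(u):=\min_{y\in K_u}\E_{u'\sim y}[V(u')]$\;
At calls, set $V(u):=\max_\lambda\min_o\big(V(uo)+\sum_\phi\lambda(\phi)g_{a_u,\phi}(\one_o)\big)$, where $\lambda$ ranges over sub-probability distributions on $\Phi$, and let $\lambda_u$ be a maximizer\;
Play a plan whose root has the largest value\;
\For{each call $u$ on the observed path, in order, and each $\phi\in\Phi$}{
Let $o$ be the outcome at $u$, and $\beta\gets\alpha\lambda_u(\phi)$\;
$\hat y_{a_u,\phi}\gets(1-\beta)\hat y_{a_u,\phi}+\beta\one_o$ and $w_{a_u,\phi}\gets(1-\beta)w_{a_u,\phi}$\;
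}
}
\end{algorithm}

When the task is an episodic MDP, Algorithm \ref{alg2} makes one pass of value iteration per episode, with a linear program at each call. Its backup is the dual form of a penalized minimum. A penalized minimum is also the source of optimism in the robust linear bandit algorithm of \cite{KP}.

Theorem \ref{lower} says that the better of the two algorithms is nearly optimal. Hiding one good direction among $s$ only costs the learner $s/\eta^2$ rounds. We make it pay that price about $\min(s,1/\eta)$ times, by letting the environment use a slightly larger set in each phase. Convexity is the obstacle. A direction which was good in one phase must remain good for the final set, and this rules out a neighborhood of it which grows with time. We arrange the good directions in a random hierarchy, so that these neighborhoods overlap while the next good direction stays unpredictable. For $d=2$ there is no geometry, and the phases resemble those of the sleeping bandit lower bound in \cite{KNS}.

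A simpler construction applies to a single fixed task.

\begin{prop}\label{fixed}
For $d\geq3$ and $T\geq1$, there is a task of single-call plans with one input, on which every algorithm has regret at least $\frac1{90d}T^{d/(d+2)}$ for some $M\in\hall$ and stationary $\theta\models M$.
\end{prop}

\subsection{Factored RMDP Learning}\label{secfac}

An \emph{interval model} is one where each $M(a)$ is given by lower and upper bounds on the probability of each outcome. Precise models and all models with $d=2$ are of this kind.

\begin{prop}\label{interval}
The class $\hypo$ of interval models has $\REG_L(\hypo,T)\leq Ld+12Ld^2N\sqrt{T\ln(T+2)}$.
\end{prop}

A \emph{factored RMDP} has $n$ state variables with $d$ values each, $A$ actions and horizon $H$. Each variable has at most $k$ known parents. In each step, the new values are generated one at a time in a fixed order. The environment sees everything generated so far. It picks the distribution of the next value from an unknown convex set, which is determined by the variable, the values of its parents, and the action. The initial state and a reward function with total reward in $[0,1]$ are announced before each episode, and may be adversarial.

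\begin{coro}\label{factored}
For fixed $d$ and arbitrary convex sets, factored RMDPs can be learned with regret $\tilde O\left(nHT\,\psi_d(nd^kA,T)\right)$. For interval sets and any $d$, they can be learned with regret $\tilde O\big(n^2Hd^{k+2}A\sqrt T\big)$.
\end{coro}

The tabular bounds of \cite{AK,LLRZ} are exponential in $n$ here. The sequential generation of the variables matters. In \cite{DSB,SAP} the environment instead picks a product distribution all at once, which can raise the maximin value. By tossing its own coins, such an environment can produce any distribution in the third class of Proposition \ref{hard}. By Proposition \ref{starlow}, competing with this higher value on arbitrary tasks takes exponentially many episodes, even for binary variables with no parents.

\appendix

\section{Basic Lemmas}

Since $D(y,q)=\max_{v\in[0,1]^\obs}\ip v{q-y}$, the minimax theorem gives
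\begin{equation}\label{dual}
D(y\to\Psi)=\max_{v\in[0,1]^\obs}\min_{q\in\Psi}\ip v{q-y}.
\end{equation}
Let $V^M(u)\in[0,1]$ be the worst-case expected reward of the subtree at $u$ under $M$. It satisfies backward induction and equals $f^M(\pi)$ at the root. By (\ref{dual}), for every call $u$ and $y\in\Delta\obs$,
\begin{equation}\label{backup}
V^M(u)\leq\E_{o\sim y}[V^M(uo)]+D(y\to M(a_u)).
\end{equation}

\begin{lemm}\label{sim}
Let $P$ be a distribution on the leaves of $\pi$, with conditional distribution $y_u$ at node $u$. If $y_u\in K_u$ at every known node which $P$ reaches, then
\[f^M(\pi)-\E_P[r]\leq\E_P\Big[\sum_{\text{calls }u\text{ on the path}}D(y_u\to M(a_u))\Big].\]
\end{lemm}

At a known node, $V^M(u)\leq\E_{u'\sim y_u}[V^M(u')]$. At a call, use (\ref{backup}). Sum along the path and take expectations. $\blacksquare$

\begin{lemm}\label{cond}
Let $P,Q$ be laws of a pair $(u,o)$ on a finite set, with any versions of their conditional laws. Then $\E_{u\sim P}\left[D^2(P(\cdot|u),Q(\cdot|u))\right]\leq4\KL(Q\|P)$.
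\end{lemm}

Let $D_H^2(p,q):=\frac12\sum(\sqrt p-\sqrt q)^2$, and recall that $D^2\leq2D_H^2\leq\KL$. Let $R$ have the $u$-marginal of $P$ and the conditional laws of $Q$. The left side is at most $2D_H^2(P,R)$. Now $D_H(Q,R)$ is the distance between the two $u$-marginals, so it is at most $D_H(P,Q)$. The triangle inequality gives $2D_H^2(P,R)\leq8D_H^2(P,Q)\leq4\KL(Q\|P)$. $\blacksquare$

\section{Market Upper Bound}

\pf{Theorem \ref{market}} Suppose the environment is consistent with a model in $\hypo$. It is then consistent with a $\delta$-surrogate $M^*\in\G$ of that model. Applying Lemma \ref{sim} to the worst distribution in $M^*(\pi)$ shows that passing to $M^*$ lowers the value of a plan by at most $L\delta$. So it suffices to bound the regret against $M^*$ and add $LT\delta$.

We first use the optimality of the $P^\pi_M$. The bettor $\circ$ always has positive weight, so $\bar P^\pi$ has full support. Take a model $M$ of positive weight and $Q\in M(\pi)$, and move $P^\pi_M$ towards $Q$. The one-sided derivative of the objective is
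\[\zeta_t(M)\sum_\omega\left(Q(\omega)-P^\pi_M(\omega)\right)\left(r(\omega)+\gamma\ln\frac{P^\pi_M(\omega)}{\bar P^\pi(\omega)}\right).\]
It must be nonnegative. It would be $-\infty$ if $Q$ gave mass to a leaf outside the support of $P^\pi_M$. So this does not happen, and
\[\E_Q\left[r+\gamma\ln(P^\pi_M/\bar P^\pi)\right]\geq U_M(\pi).\]
Apply this to $M^*$ and the distribution chosen by the environment. The weight of $M^*$ stays positive almost surely. If $v_t$ is the value of the game defining $p_t$, then, conditionally on the past,
\begin{equation}\label{step}
\E\left[f^{M^*}(\Pi_t)-r_t\right]\leq v_t+\gamma\,\E\left[\ln\frac{\zeta_{t+1}(M^*)}{\zeta_t(M^*)}\right].
\end{equation}

To bound $v_t$, the minimax theorem lets us fix a distribution $\mu$ on the remaining models before choosing $p$. Let $M,M'\sim\mu$ be independent, let $\pi_M\in\Pi_t$ be optimal for $M$, and let $p$ be the law of $\pi_M$. Put
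\[P^\pi_\mu:=\E[P^\pi_{M'}],\qquad I:=\E\left[\KL(P^{\pi_M}_{M'}\|P^{\pi_M}_\mu)\right].\]
For each $\pi$ we have $\E[\KL(P^\pi_{M'}\|\bar P^\pi)]=\E[\KL(P^\pi_{M'}\|P^\pi_\mu)]+\KL(P^\pi_\mu\|\bar P^\pi)$. Therefore
\[\E\left[f^{M'}(\Pi_t)-U_{M'}(\pi_M)\right]\leq\E\left[f^M(\pi_M)-\E_{P^{\pi_M}_\mu}[r]\right]-\gamma I.\]

Draw a path from $P^{\pi_M}_\mu$ and a uniform $h\in\{1,\dots,L\}$. Let $a$ be the input of the $h$-th call on the path, and $y$ the conditional distribution of $P^{\pi_M}_\mu$ at that call. If there is no such call, let $a=\bot$ and fix any $y$. By convexity, $P^{\pi_M}_\mu$ respects the sets $K_u$. So Lemma \ref{sim} bounds the expectation on the right by $L\,\E[D(y\to M(a))]$.

The conditional distributions of $P^{\pi_M}_{M'}$ at calls $u$ can be taken in $M'(a_u)$. For fixed $M,M',h$, apply Lemma \ref{cond} to the $h$-th call and its outcome, using a dummy value if there is none. With the data processing inequality, this gives $\E[D^2(y\to M'(a))]\leq4I$. By decoupling,
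\[v_t\leq\max_{I\geq0}\left(L\eta+2L\sqrt{sI}-\gamma I\right)=L\eta+L^2s/\gamma.\]
Summing (\ref{step}) bounds the regret against $M^*$ by $LT\eta+TL^2s/\gamma+\gamma\ln(|\G|+1)$. Optimizing $\gamma$ finishes the proof. $\blacksquare$

\section{Star Number Theorems}

\begin{lemm}\label{cover}
Let $\delta\in(0,1]$ and $n:=n(\delta/2)$. There is a finite $\mathcal C\subseteq\hypo$ with $\ln(|\mathcal C|+1)=O\left(n(\ln N+d\ln(dn))^2\right)$, such that each $M\in\hypo$ has a $B\in\mathcal C$ with $M(a)\subseteq B^\delta(a)$ and $B(a)\subseteq M^\delta(a)$ for all $a$.
\end{lemm}

Let $X$ be the set of pairs $(a,y)$ where all probabilities of $y$ are multiples of $1/(dn)$. Then $|X|\leq N(dn+1)^d$, and every distribution is within $1/n$ of such a $y$. Let $M$ label $(a,y)$ with $0$ if $D(y\to M(a))\leq1/n$, and with $1$ if $D(y\to M(a))\geq\delta/2$. Other points get no label. These cases are disjoint, as $1/n<\delta/4$.

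A set of models $\mathcal V$ \emph{shatters} $Y\subseteq X$ if its members produce every $0/1$ labeling of $Y$. Let $\sigma(\mathcal V)$ count the shattered sets, so that $\sigma(\mathcal V)\geq1$ when $\mathcal V$ is nonempty. A shattered set of size $n$ would give a $\delta/2$-star of size $n$. Hence $\sigma(\hypo)\leq(|X|+1)^n$.

We now follow \cite{AHHM}. Given $x\in X$, let $\mathcal V_b$ consist of the members of $\mathcal V$ which label $x$ with $b$. A set shattered by $\mathcal V_0$ or $\mathcal V_1$ omits $x$ and is shattered by $\mathcal V$. If both shatter it, then $\mathcal V$ also shatters its union with $\{x\}$. So $\sigma(\mathcal V)\geq\sigma(\mathcal V_0)+\sigma(\mathcal V_1)$.

Given $M$, start with $\mathcal V=\hypo$ and go through $X$ in a fixed order. At each point, write down the $b$ with the larger $\sigma(\mathcal V_b)$, taking $0$ in a tie. If $M$ has the opposite label there, correct the entry and replace $\mathcal V$ by $\mathcal V_{1-b}$. A correction at least halves $\sigma(\mathcal V)$ and keeps $M$ in $\mathcal V$. So there are at most $n\log_2(|X|+1)$ corrections. Their positions determine the resulting string, so at most $(|X|+1)^{n\log_2(|X|+1)}$ strings occur.

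Let $\mathcal C$ contain one model for each string. Suppose $M$ and $B$ have the same string, and $y\in M(a)$. Take $(a,y')\in X$ with $D(y,y')\leq1/n$. Then $M$ labels it with $0$, so $B$ does not label it with $1$. Thus $D(y\to B(a))\leq1/n+\delta/2\leq\delta$. The other inclusion is symmetric. $\blacksquare$

\pf{Theorem \ref{starup}} Put $\eta:=\eps/(3L)$ and $\delta:=1/(2n_1)$. Take $\mathcal C$ from Lemma \ref{cover} and let $\G:=\{B^\delta:B\in\mathcal C\}$. It contains a $2\delta$-surrogate of every model in $\hypo$, and $2\delta\leq\eta/2$.

We claim that $\G$ is $(4n_1^4,\eta)$-decoupled. Take a random triple $(a,y,B^\delta)$, and let $p$ be the probability that $D(y\to B(a))\geq\eta$. Then $\E[D(y\to B^\delta(a))]\leq\eta+p$. If $p>0$, draw $n_1$ independent triples $(a_i,y_i,B_i)$ conditioned on this event. They cannot form an $\eta$-star, so $D(y_j\to B_i(a_j))>1/n_1$ for some $j\neq i$. By symmetry, this has probability at least $1/n_1^2$ for any particular pair. Fattening reduces the distance by at most $\delta$. So for an independent copy $B'$ of $B$,
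\[\E\left[D^2(y\to B'^\delta(a))\right]\geq\frac{p^2}{n_1^2}\cdot\frac1{4n_1^2},\]
which proves the claim. Theorem \ref{market} now bounds the regret by $\eps T/2+4Ln_1^2\sqrt{T\ln(|\G|+1)}$. Insert the bound of Lemma \ref{cover}, with $n=n_2$. $\blacksquare$

\pf{Proposition \ref{starlow}} Take a star of size $n=\st(\hypo,\eps)$. Let $v_i$ attain the maximum in (\ref{dual}) for $D_i:=D(y_i\to M_i(a_i))\geq\eps$. Plan $i$ calls $a_i$ and pays
\[r_i(o):=\frac12+\frac\eps{2D_i}\left(v_i(o)-\ip{v_i}{y_i}\right)\in[0,1].\]
Its value under $M_i$ is $\frac12+\frac\eps2$. Define $\theta_i\models M_i$ to answer plan $i$ with a distribution attaining this value, and each plan $j\neq i$ with the point of $M_i(a_j)$ nearest to $y_j$. Plan $j$ then earns at most $\frac12+\frac1{2n}\leq\frac12+\frac\eps4$. So every plan has nonnegative expected regret, and every plan but $i$ has expected regret at least $\eps/4$.

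Let $\theta_0$ answer each plan $j$ with $y_j$. Some plan $i$ is ever played against $\theta_0$ with probability at most $T/n$. The runs against $\theta_0$ and $\theta_i$ can be coupled to agree until $i$ is played, except with probability $T/n$. So against $\theta_i$, plan $i$ is never played with probability at least $1/2$. $\blacksquare$

\pf{Corollary \ref{equiv}} Under the first condition, $n_1$ and $n_2$ are polynomial in $k,L,1/\eps$, so Theorem \ref{starup} gives the second. The second implies the third. Finally, suppose regret $\eps T/9$ is attainable as in the third condition. Proposition \ref{starlow} then forces $\st(\hypo_k,\eps)\leq\max(2/\eps,4T)$. $\blacksquare$

\pf{Proposition \ref{hard}} Two random subsets of $\{1,\dots,k\}$ of size $k/2$ share more than $k/3$ elements with probability at most $e^{-k/36}$, by Hoeffding's inequality. So there are $e^{\Omega(k)}$ sets $U_i$ of size $k/2$ whose pairwise intersections have size at most $k/3$.

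For balls, let $y_i$ be uniform on $U_i$, and center $M_i$ at the uniform distribution on its complement. The distance from $y_j$ to this center is $2|U_i\cap U_j|/k$. This is $1$ for $j=i$, and at most $2/3$ otherwise.

For hidden calls, let $a_i=U_i$ and $y_i(1)=2/3$, and let the parameter of $M_i$ be the indicator of $U_i$. Then $M_i$ demands $y(1)=1$ at $a_i$, and allows $y_j$ at every other $a_j$.

For simultaneous calls, put $\chi_i(o):=\prod_{l\in U_i}o_l$ and $y_i(o):=2^{-k}(1+\chi_i(o)/4)$. Let $M_i$ have $c_l=8^{-2/k}$ for $l\in U_i$, and $c_l=1$ otherwise. Every distribution in $M_i$ has $\E[\chi_i]\leq1/8$, so $D(y_i\to M_i)\geq1/16$. For $j\neq i$ we have $p:=\prod_{l\in U_j}c_l\geq1/4$. Draw $z\in\{-1,1\}^k$ with probability $2^{-k}(1+\chi_j(z)/(4p))$, and then draw independent $o_l$ with means $c_lz_l$. This mixture has the same Fourier coefficients as $y_j$. Hence $y_j\in M_i$. $\blacksquare$

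\pf{Proposition \ref{changing}} Use the sets $U_t$ above with $k=d$. Let $y_t$ be uniform on $U_t$, and $y_0$ uniform on $\obs$. In round $t$, one plan pays $1/6$. The other makes a call, and pays $1$ if $o\notin U_t$ and $0$ otherwise. A fair coin, tossed in advance, decides whether the environment answers with $y_t$ or $(y_t+2y_0)/3$. These give expected rewards $0$ and $1/3$. So every algorithm earns $1/6$ per round on average.

Let the model be the convex hull of the $T$ selected distributions. Those selected for other rounds give the complement of $U_t$ probability at least $1/3$. So the maximin value of task $t$ is $1/6$ or $1/3$, according to the coin. Its mean is $1/4=1/6+1/12$. $\blacksquare$

\section{Convex Geometry Lemmas}

For $\phi:\Delta\obs\to\mathbb R$, put $c_\phi(\Psi):=\min_{q\in\Psi}\phi(q)$. Call $\phi$ a \emph{test} if $|\phi(y)-\phi(y')|\leq3D(y,y')$ for all $y,y'$.

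Fix $\eta\in(0,1]$. Split $[-1,1]$ into $\lceil\sqrt{d/\eta}\rceil$ equal intervals, and let $Z$ be the set of their midpoints. The family $\Phi_\eta$ has one function for each ordered pair of distinct outcomes $i,i'$ and each $z\in Z^J$, where $J:=\obs\setminus\{i,i'\}$. It is
\[\phi(y):=y_i+\tfrac12|y_J+z|^2.\]
Thus $|\Phi_\eta|\leq C_d\eta^{-(d-2)/2}$. All entries of $\nabla\phi$ lie in $[-1,2]$, so $\phi$ is a test. Also,
\begin{equation}\label{taylor}
\phi(q)-\phi(y)=\ip{\nabla\phi(y)}{q-y}+\tfrac12|(q-y)_J|^2.
\end{equation}

\begin{lemm}\label{tests}
For all $y\in\Delta\obs$ and $\Psi\in\Box\obs$, we have $D(y\to\Psi)\leq\eta+\max_{\phi\in\Phi_\eta}(c_\phi(\Psi)-\phi(y))_+$.
\end{lemm}

Assume $y\notin\Psi$, and let $v$ attain the maximum in (\ref{dual}). There are outcomes with $v_i=1$ and $v_{i'}=0$, since otherwise we could improve $v$ by shifting and scaling it. Choose $z\in Z^J$ so that $x:=y_J+z-v_J$ has $|x|^2\leq\eta$. For the corresponding $\phi$ and every $q\in\Psi$, (\ref{taylor}) gives
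\[\phi(q)-\phi(y)=\ip v{q-y}+\ip x{(q-y)_J}+\tfrac12|(q-y)_J|^2\geq D(y\to\Psi)-\tfrac12|x|^2.\]
Minimize over $q$. $\blacksquare$

\begin{lemm}\label{decouple}
Let $\Phi$ be a finite family of tests. Suppose that for all $M\in\G$, $a$ and $y$,
\[D(y\to M(a))\leq\eta+b\max_{\phi\in\Phi}\left(c_\phi(M(a))-\phi(y)\right)_+.\]
Then $\G$ is $(9b^2N|\Phi|,\eta)$-decoupled.
\end{lemm}

Given a random triple $(a,y,M)$, let $X$ be the maximum above. It is zero if $a=\bot$. When $X>0$, give the triple the label $(a,\phi)$ for a maximizing $\phi$. Let $(a',y',M')$ be an independent copy, with corresponding $X'$, and let $E$ be the event that both triples have labels and the labels agree. On $E$, we can exchange the two thresholds:
\begin{align*}
X+X'&=\left(c_\phi(M'(a))-\phi(y)\right)+\left(c_\phi(M(a'))-\phi(y')\right)\\
&\leq3D(y\to M'(a))+3D(y'\to M(a')).
\end{align*}
The two distances have the same law, and $4XX'\leq(X+X')^2$. Therefore
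\[9\,\E\left[D^2(y\to M'(a))\right]\geq\E[XX'\one_E]=\sum_{\text{labels }l}\E[X\one_{\{\text{label}=l\}}]^2\geq\frac{\E[X]^2}{N|\Phi|},\]
where the last step is Cauchy--Schwarz. Combine this with $\E[D(y\to M(a))]\leq\eta+b\,\E[X]$. $\blacksquare$

\section{Upper Bounds for Unrestricted and Interval Models}

In the next two lemmas, $\eta\in(0,1]$ and $s:=N|\Phi_\eta|$.

\begin{lemm}\label{first}
$\REG_L(\hall,T)\leq5LT\eta+6Ls\sqrt{T\ln(6/\eta)}$.
\end{lemm}

Group the models by the $s$ integers $\lfloor c_\phi(M(a))/\eta\rfloor$. A test has range of length at most $3$, so there are at most $(5/\eta)^s$ groups. If $M,B$ are in the same group and $y\in M(a)$, then $\phi(y)\geq c_\phi(B(a))-\eta$ for every $\phi$. Lemma \ref{tests} gives $y\in B^{2\eta}(a)$. So if $\G$ contains $B^{2\eta}$ for one $B$ from each group, it contains a $4\eta$-surrogate of every model. It is $(9s,\eta)$-decoupled by Lemmas \ref{tests} and \ref{decouple}. Apply Theorem \ref{market}. $\blacksquare$

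\begin{lemm}\label{second}
Let $s\leq T$ and $\iota:=\ln(2^ds(1+LT))$. Algorithm \ref{alg2} with $\alpha=(s/T)^{2/3}/L$ has regret at most $LT\eta+18L\sqrt\iota\,s^{1/3}T^{2/3}$ on every model $M$.
\end{lemm}

The proof has three parts. We show that the averages stay near the true sets, that the values are therefore nearly optimistic, and that the rewards nearly match the values.

\emph{The averages.} Fix $(a,\phi)$ and drop the subscripts. Let $\theta_u\in M(a_u)$ be the conditional distribution used by the environment at call $u$. Define $\xi$ to start at $0$, and to be updated along with $\hat y$ by
\[\xi\gets(1-\beta)\xi+\beta(\one_o-\theta_u).\]
By induction and convexity, $\hat y=wy_0+(1-w)q+\xi$, where $y_0$ is uniform and $q\in M(a)$. The entries of $\xi$ sum to zero, so
\begin{equation}\label{near}
D(\hat y\to M(a))\leq w+\max_{U\subseteq\obs}\xi(U).
\end{equation}
Fix $U$ and $c>0$, and let $x,x'$ be the values of $\xi(U)$ before and after an update. The step $\beta\leq\alpha$ is determined before the outcome of the call. Conditioning on everything up to that call, Hoeffding's lemma and convexity of the exponential give
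\[\E[e^{cx'}]\leq e^{(1-\beta)cx+\beta c^2\alpha/8}\leq e^{cx}+e^{c^2\alpha/8}.\]
Pad each round to exactly $L$ updates using $\beta=0$. At the start of any round, we get $\E[e^{c\xi(U)}]\leq(1+LT)e^{c^2\alpha/8}$. Let $\Xi_t\geq0$ be the largest $\xi_{a,\phi}(U)$ over all $a,\phi,U$ at the start of round $t$. By Jensen's inequality, $\E[\Xi_t]\leq\iota/c+c\alpha/8$. The best $c$ gives $\E[\Xi_t]\leq\sqrt{\alpha\iota/2}$.

\emph{Optimism.} At the start of round $t$, convexity of $\phi$ and (\ref{near}) give
\[g_{a,\phi}(y)\geq\phi(\hat y)-\phi(y)+3w\geq c_\phi(M(a))-\phi(y)-3\Xi_t.\]
Each $g_{a,\phi}$ is affine. So at a call, the minimax theorem and Lemma \ref{tests} give
\begin{align*}
V(u)&=\min_{y\in\Delta\obs}\Big(\E_{o\sim y}[V(uo)]+\max_\phi\,(g_{a_u,\phi}(y))_+\Big)\\
&\geq\min_{y\in\Delta\obs}\Big(\E_{o\sim y}[V(uo)]+D(y\to M(a_u))\Big)-\eta-3\Xi_t.
\end{align*}
By (\ref{backup}) and backward induction, $V(u)\geq V^M(u)-h(\eta+3\Xi_t)$ whenever all paths from $u$ contain at most $h$ calls. The root value $V_t$ of the chosen plan therefore satisfies
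\begin{equation}\label{optimism}
f^M(\Pi_t)\leq V_t+L(\eta+3\Xi_t).
\end{equation}

\emph{The rewards.} Along the observed path, $V$ does not decrease in expectation at known nodes. At a call $u$ with outcome $o$, it decreases by at most $\sum_\phi\lambda_u(\phi)g_{a_u,\phi}(\one_o)$. So $\E[\sum_t(V_t-r_t)]$ is at most the expected total of these charges.

The charges use $g$ as computed at the start of the round. Within a round, $\hat y$ moves by at most $\alpha L$ in total variation, and $w$ by at most $\alpha L$. For any $y,y'$,
\[\left|\ip{\nabla\phi(y)}{y-\one_o}-\ip{\nabla\phi(y')}{y'-\one_o}\right|\leq3D(y,y')+2\|y-y'\|_\infty\leq5D(y,y').\]
So at a cost of $8\alpha L$ per call, we may instead compute $g$ from the values just before the update for that call. By (\ref{taylor}), this update changes the potential $\phi(\hat y)+3w$ by at most $-\beta g(\one_o)+\beta^2$. Each of the $s$ potentials stays in an interval of length $6$. Summing over all updates and dividing by $\alpha$,
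\[\E\Big[\sum_t(V_t-r_t)\Big]\leq\frac{6s}\alpha+\alpha LT+8\alpha L^2T.\]
With (\ref{optimism}), the regret is at most $LT\eta+3LT\sqrt{\alpha\iota/2}+6s/\alpha+9\alpha L^2T$. Substitute $\alpha$, and use $s\leq T$ and $\iota\geq1$. $\blacksquare$

\pf{Theorem \ref{upper}} The regret is at most $T$, so assume $\eta:=\psi_d(N,T)<1$. We have $\eta\geq T^{-1/2}$ and $s\leq C_dN\eta^{-(d-2)/2}$. If $\eta=(N^2/T)^{1/d}$, then $s\sqrt T\leq C_dT\eta$, and Lemma \ref{first} gives the result. If $\eta=(N/T)^{2/(d+4)}$, then $s\leq C_dT\eta^3$. Lemma \ref{second} gives the result when $s\leq T$. When $s>T$, we have $\eta^3\geq1/C_d$ and the bound $T$ suffices. $\blacksquare$

\pf{Proposition \ref{interval}} Use the $2d$ tests $\pm y(o)$. Suppose $y$ violates each bound of a nonempty interval set by at most $X$. Clipping $y$ to the bounds moves it by at most $dX$ in $\ell_1$. The total mass can then be restored to $1$, within the bounds, by moving at most $dX$ more. So $y$ is within total variation distance $dX$ of the set. By Lemma \ref{decouple}, every class of interval models is $(18d^3N,0)$-decoupled. Rounding the bounds outwards to multiples of $1/T$ gives a $d/T$-surrogate, and there are at most $(T+1)^{2dN}$ rounded models. Apply Theorem \ref{market}. $\blacksquare$

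\pf{Corollary \ref{factored}} Take an input for each variable, assignment to its parents, and action. Unroll each deterministic policy into a plan. Then $N\leq nd^kA$ and $L=nH$. Apply Theorem \ref{upper} and Proposition \ref{interval}. $\blacksquare$

\section{Lower Bounds for Unrestricted Models}

Let $\obs=\{1,\dots,d\}$, $m:=d-2$ and $\kappa:=1/(18d)$. For $x\in[0,1]^m$ and $\ell\in[0,1]$, define a distribution $y(x,\ell)$ and a reward function $r_{x,\ell}$ by
\[y(x,\ell)_o:=\frac{x_o}{4d}\quad(o\leq m),\qquad y(x,\ell)_{d-1}:=\frac{2+|x|^2-\ell}{4d},\]
\[r_{x,\ell}(o):=\frac12+\kappa\Big(|x|^2+\ell-2+4d\,\one_{\{o=d-1\}}-8d\sum_{j=1}^mx_j\one_{\{o=j\}}\Big).\]
Outcome $d$ gets the remaining probability, which is at least $1/2$. The rewards lie in $[0,1]$, and
\begin{equation}\label{payoff}
\E_{y(x',\ell')}[r_{x,\ell}]=\frac12+\kappa\left(|x-x'|^2+\ell-\ell'\right).
\end{equation}
The distributions $y(x,\ell)$ and $y(x,\ell-\eps)$ differ only at the last two outcomes. For any mixture $\bar y$ of them,
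\begin{equation}\label{chi}
\sum_{o\geq d-1}\frac{\left(y(x,\ell)_o-y(x,\ell-\eps)_o\right)^2}{\bar y_o}\leq\frac{\eps^2(4d+2)}{16d^2}\leq\frac{\eps^2}6.
\end{equation}

\pf{Proposition \ref{fixed}} Put $\eps:=T^{-2/(d+2)}$, and let $X$ be the grid of spacing $\sqrt\eps$ in $[0,1]^m$ containing $0$. Then $|X|\geq\max(2,\eps^{-m/2})=\max(2,T\eps^2)$. Plan $x\in X$ makes one call and pays $r_{x,\eps}$. Let $\theta_0$ answer each plan $x$ with $y(x,\eps)$. Some $x^*$ is played at most $T/|X|$ times in expectation against $\theta_0$.

Let $\theta$ answer $x^*$ with $y(x^*,0)$ and otherwise agree with $\theta_0$. Let the model be the convex hull of its answers. By (\ref{payoff}), plan $x^*$ has value $\frac12+\kappa\eps$ and earns that amount, while all other plans earn $\frac12$. By (\ref{chi}) and the chain rule, the run against $\theta_0$ has KL divergence at most $1/6$ from the run against $\theta$. By Pinsker's inequality, the expected fraction of rounds spent on $x^*$ against $\theta$ is at most $\frac12+\sqrt{1/12}<\frac45$. The regret is at least $\kappa\eps T/5$. $\blacksquare$

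\medskip
We now construct the random model and environment for Theorem \ref{lower}. Fix $\eps\in[1/T,1]$.

\paragraph{Parameters.} Let $b:=\lceil e^{\sqrt{\ln T}}\rceil$. Let $n$ be the largest positive integer with $(2b)^{2n+2}\leq1/\eps$. Take $n=0$ if there is none, or if $d=2$. Put $\tau:=\lceil b^{\min(m,2)}/2\rceil\leq b^2$, so that $\eps\tau^n\leq1$. Define alphabets and lengths by
\[\Sigma_0:=\{1,\dots,\lfloor N/2\rfloor\},\qquad\tau_0:=\min\left(\lceil|\Sigma_0|/2\rceil,\lfloor1/(\eps\tau^n)\rfloor\right),\]
\[\Sigma_j:=\{0,\dots,b-1\}^m,\qquad\tau_j:=\tau\qquad(1\leq j\leq n).\]
In all cases $1\leq\tau_j\leq\lceil|\Sigma_j|/2\rceil$.

\paragraph{Words.} A \emph{word} is an element $w\in\prod_{j=0}^n\Sigma_j$. Its position is $x(w):=\sum_{j=1}^n(2b)^{-j}w_j\in[0,1]^m$. If $w_j\neq w'_j$ for some $j\geq1$, then
\begin{equation}\label{sep}
|x(w)-x(w')|^2\geq\tfrac14(2b)^{-2j}\geq\eps\tau^{n-j+1}.
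\end{equation}
Indeed, the first positive index $i\leq j$ at which the words differ contributes at least $(2b)^{-i}$ to some coordinate of the difference, and later indices cancel at most half of this. The second inequality follows from $\eps\leq(2b)^{-2n-2}$ and $\tau\leq b^2$.

\paragraph{Phases.} A \emph{phase} is a tuple $k\in\prod_{j=0}^n\{1,\dots,\tau_j\}$. There are $K:=\tau_0\tau^n\leq1/\eps$ phases, and they occur in lexicographic order. If $k$ is the $i$-th phase, its level is $\ell_k:=i\eps$.

For each $j$ and each prefix $k_{<j}=(k_0,\dots,k_{j-1})$, draw an independent uniform injection $\sigma_{k_{<j}}:\{1,\dots,\tau_j\}\to\Sigma_j$. The \emph{needle} of phase $k$ is the word $w^k$ with $w^k_j:=\sigma_{k_{<j}}(k_j)$. The words \emph{offered} in phase $k$ are
\[W_k:=\prod_{j=0}^n\left(\Sigma_j\setminus\{\sigma_{k_{<j}}(i):i<k_j\}\right).\]
Then $w^k\in W_k$ and $|W_k|\geq S:=|\Sigma_0|b^{mn}/2^{n+1}$. Each phase lasts $\lceil S/(3\eps^2)\rceil$ rounds.

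\paragraph{The model.} Identify $\Sigma_0\times\{+,-\}$ with a subset of the inputs. Draw an independent uniform sign $z_k(w)$ for each phase and word. In phase $k$, each $w\in W_k$ has two plans $(w,+)$ and $(w,-)$. Plan $(w,z)$ calls the input $(w_0,z)$ and pays $r_{x(w),\ell_k}$. The environment answers it with
\[y(x(w),\ell_k-\eps)\ \text{ if }z=z_k(w),\qquad y(x(w),\ell_k)\ \text{ otherwise}.\]
By (\ref{payoff}), the correct sign earns $\frac12+\kappa\eps$ and the other earns $\frac12$. Let $M(a)$ be the convex hull of the answers to all plans which call $a$, over all phases, whether or not they are played. Unused inputs get $\Delta\obs$. Thus $M$ is fixed before the interaction, and the environment is consistent with it.

\paragraph{The tasks.} During phase $k$, let $q(w)$ be the posterior probability that $z_k(w)=+$, given the injections and the history. By Bayes' rule, it is a function of the plays of $(w,+)$ and $(w,-)$ in this phase and their outcomes. Call $w\in W_k$ \emph{live} if $q(w)\in[\frac13,\frac23]$. The task in each round consists of both plans of every live word, and a plan with constant reward $\frac12$.

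\begin{lemm}\label{needle}
In phase $k$, the plan $(w^k,z_k(w^k))$ has value at least $\frac12+\kappa\eps$ under $M$.
\end{lemm}

Consider one of the answers $y(x(w),\ell')$ which generate the set called by this plan. It comes from some phase $k'$ and word $w\in W_{k'}$ with $w_0=w^k_0$, and $\ell'\leq\ell_{k'}$. By (\ref{payoff}), we need
\[|x(w^k)-x(w)|^2+\ell_k-\ell'\geq\eps.\]
If $k'$ precedes $k$, or if $k'=k$ and $w=w^k$, then $\ell'\leq\ell_k-\eps$. If $k'=k$ and $w\neq w^k$, then (\ref{sep}) suffices.

Suppose $k'$ follows $k$, and let $j$ be the first index at which they differ. Since $k'_j>k_j$, the symbol $w^k_j$ is excluded from the $j$-th factor of $W_{k'}$. So $w_j\neq w^k_j$, and in particular $j\geq1$. Both phases lie in a block of $\tau^{n-j+1}$ consecutive phases, so $\ell_{k'}-\ell_k\leq\eps(\tau^{n-j+1}-1)$. Now apply (\ref{sep}). $\blacksquare$

\begin{lemm}\label{live}
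In every round of phase $k$, the needle $w^k$ is live with probability at least $7/8$.
\end{lemm}

Each $q(w)$ is a martingale which starts the phase at $\frac12$, and at most one of them changes per round. Suppose the chosen plan has outcome distributions $y^+,y^-$ under the two values of its word's sign. Put $\bar y:=qy^++(1-q)y^-$. Outcome $o$ changes $q$ by $q(1-q)(y^+_o-y^-_o)/\bar y_o$. By (\ref{chi}), the conditional variance of this change is at most $\eps^2/96$.

So after $t$ rounds of the phase, $\E\big[\sum_{w\in W_k}(q(w)-\frac12)^2\big]\leq t\eps^2/96$. A word which is not live contributes more than $1/36$ to the sum. At the start of any round, $t<S/(3\eps^2)$. Hence the expected number of words in $W_k$ which are not live is at most $S/8$.

Call a value $\sigma_{k'_{<j}}(i)$ \emph{exposed} if $k'$ is $k$ or an earlier phase, and $i<k'_j$. The history through phase $k$ depends on the injections only through the offered sets, and these are determined by the exposed values. The exposed values of $\sigma_{k_{<j}}$ are exactly those with $i<k_j$. So, given the exposed values and the history, the symbols $w^k_j$ are independent and uniform on the factors of $W_k$. That is, $w^k$ is uniform on $W_k$. Since $|W_k|\geq S$, the lemma follows. $\blacksquare$

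\pf{Theorem \ref{lower}} By Lemmas \ref{needle} and \ref{live} and the presence of the constant plan, every round has $\E[f^M(\Pi_t)]\geq\frac12+\frac78\kappa\eps$. Each available sign is correct with posterior probability at most $\frac23$, so $\E[r_t]\leq\frac12+\frac23\kappa\eps$. The expected regret is therefore at least $\kappa\eps/5$ in each round of the construction.

It remains to count the rounds. Let $\gtrsim$ hide factors $e^{C_d\sqrt{\ln T}}$, uniformly in $N$ and $\eps\in[1/T,1]$. For $d\geq3$ we have $n\leq\sqrt{\ln T}$ and $(2b)^{2n+4}>1/\eps$, so $b^n\gtrsim\eps^{-1/2}$. It follows that
\[S\gtrsim N\eps^{-m/2},\qquad K\geq\tfrac12\min\left(|\Sigma_0|\tau^n,\ 1/\eps\right)\gtrsim\min\left(N\eps^{-m/2},\ 1/\eps\right).\]
For $d=2$ we have $n=m=0$, and these bounds hold with absolute constants. So for some $\Gamma=e^{C_d\sqrt{\ln T}}$, or a constant $\Gamma\geq1$ when $d=2$, the number of rounds is at least
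\[\frac{KS}{3\eps^2}\geq\frac1\Gamma\min\left(N^2\eps^{-d},\ N\eps^{-(d+4)/2}\right).\]
Take $\eps:=\psi_d(N,T)/\Gamma$. Since $\psi_d(N,T)\geq T^{-1/2}$, this lies in $[1/T,1]$ for $T\geq C_d$. The right side is then at least $T$. So the first $T$ rounds have expected regret at least $\kappa T\psi_d(N,T)/(5\Gamma)$. Some realization of the injections and signs gives at least this much, and that realization is a fixed model with a consistent environment. $\blacksquare$

\pf{Corollary \ref{exponent}} For fixed $N$, $\psi_d(N,T)$ is of order $T^{-\max(1/d,\,2/(d+4))}$, and $1/d\geq2/(d+4)$ exactly when $d\leq4$. Apply Theorems \ref{upper} and \ref{lower}. $\blacksquare$

\end{document}
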